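\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}
\setlist{nosep}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Sd}{\mathbb{S}_d}
\newcommand{\Sdpp}{\mathbb{S}_d^{++}}
\newcommand{\Cd}{\mathcal{C}_d}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\ls}{\lambda^*_n}

\title{The Smallest Safe Ambiguity Radius for the Graphical Lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}

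\begin{document}
\maketitle

\begin{abstract}
The regularization parameter of the graphical lasso is the radius of a Wasserstein ambiguity set, and the RobSel criterion of Cisneros-Velarde, Oh and Petersen takes this radius large enough for the set to cover the true covariance. Coverage makes the radius \emph{safe}: the robust optimal value bounds the out-of-sample loss of the estimator. We determine how far the radius can be reduced before this guarantee is lost. For $n$ Gaussian observations in dimension $d$ with variances at most one, the smallest radius that is safe with probability $1-\alpha$ is $(1+o(1))\tau/\sqrt n$, where
\[
\tau=z_{1-\alpha}\sqrt{2/d}+(d/\sqrt n)\,\E(|g|-\tau)_+^2,\qquad g\sim\mathcal N(0,1).
\]
The lower bound holds at the identity covariance. The matching upper bound holds for every covariance, with no sparsity or eigenvalue condition, from fixed $d$ up to $d=\exp(n^{1/10})$. The optimal radius is not monotone in the dimension: it falls to order $n^{-2/3}$ at $d=n^{1/3}$, returns to order $n^{-1/2}$ at $d=\sqrt n$, and then grows as $\sqrt{2\log(d/\sqrt n)/n}$. As $d\to\infty$, the coverage radius at the identity exceeds it by a factor that is at least $\sqrt2$ and can be of order $n^{1/6}\sqrt{\log n}$.
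\end{abstract}

\section{Introduction}

The precision matrix $\Omega=\Sigma^{-1}$ of a Gaussian vector $X\in\R^d$ encodes its conditional independence structure. Given independent observations $X_1,\dots,X_n\sim\mathcal N(0,\Sigma)$ with sample covariance $A_n=\frac1n\sum_iX_iX_i^\top$, a standard estimator of $\Omega$ is the graphical lasso \citep{YL07,BEA08,FHT08}. It is the minimizer $K_\lambda$, over positive definite $K$, of
\begin{equation}\label{eq:glasso}
\mathcal L_\lambda(K)=\tr(KA_n)-\log|K|+\lambda\sum_{j=1}^d\sum_{k=1}^d|K_{jk}|.
\end{equation}
Its loss on new data is $\mathcal R(K_\lambda)$, where $\mathcal R(K)=\tr(K\Sigma)-\log|K|$.

\textbf{The Robust Formulation}: \citet{COP19} showed that $\mathcal L_\lambda(K)$ is the worst expected loss of $K$ over a Wasserstein ball of radius $\lambda$ around the empirical law of the matrices $X_iX_i^\top$. The graphical lasso is therefore an instance of distributionally robust optimization (DRO). Following \citet{BKM19}, they choose the radius so that, with probability $1-\alpha$, the ball contains a law with the true covariance. They prove that this radius is the $1-\alpha$ quantile of $\max_{j,k}|(A_n-\Sigma)_{jk}|$, and their RobSel algorithm estimates it by the bootstrap. They point out that it decays at the rate $n^{-1/2}$ for fixed $d$, and leave the high-dimensional theory open. Its use for edge selection is studied by \citet{TCOP22}.

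\textbf{Out-of-Sample Guarantees}: A main reason for using DRO is that its optimal value certifies the performance of its solution \citep{MEK18}. Here the certificate is
\begin{equation}\label{eq:cert}
\mathcal R(K_\lambda)\le\mathcal L_\lambda(K_\lambda),
\end{equation}
and we call $\lambda$ \emph{safe} when it holds. Coverage implies \eqref{eq:cert}, and the question is how much smaller a safe radius can be.

For general Wasserstein models, radii of order $n^{-1/2}$, times factors that depend on the complexity of the model, are known to suffice \citep{SKM19,Gao23,AIM23}; see also \citet{MRVW22} for the square-root lasso. These results bound the loss of all decisions simultaneously, sometimes up to a remainder. Remark~\ref{rem:uniform} shows that a bound valid for all $K$ cannot improve on RobSel to first order. Calibration for the optimal value alone is understood in fixed dimension, for instance for divergence balls \citep{DGN21}. Radii that minimize the estimation error, which is a different goal, are studied by \citet{BS19} for another precision matrix estimator in fixed dimension, and by \citet{ASD22} for regression with $d$ proportional to $n$. We know of no earlier result that identifies the smallest safe radius of the graphical lasso in growing dimension, even up to constants.

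\textbf{Contributions}: We find this radius, including its leading constant.
\begin{itemize}
\item We give an explicit threshold $\ls$ and prove that, for independent coordinates, all radii below $(1-\varepsilon)\ls$ are simultaneously unsafe with probability greater than $\alpha$. This probability tends to one when $d\gg n^{1/3}$.
\item We prove that all radii above $(1+\varepsilon)\ls$ are simultaneously safe with probability at least $1-\alpha$, uniformly over all covariances with variances at most one. These may be dense or arbitrarily ill conditioned, and $d$ may be much larger than $n$.
\item We deduce how much the coverage criterion can be improved in each regime, and give radius selection rules that attain the improvement.
\end{itemize}

Section~\ref{sec:lower} defines the threshold and states the lower bound. Section~\ref{sec:upper} gives the matching upper bound and the selection rules. Section~\ref{sec:compare} makes the comparison with RobSel, and Section~\ref{sec:concl} concludes. The longer proofs are in the appendix.

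\section{A lower bound on the safe radius}\label{sec:lower}

We write $\Sd$ and $\Sdpp$ for the symmetric and the positive definite $d\times d$ matrices, and $\ip MN=\tr(M^\top N)$. The norms $\norm\cdot_1$ and $\norm\cdot_\infty$ are entrywise, $\norm\cdot_F$ is the Frobenius norm, and $\norm\cdot$ is the operator norm, or the Euclidean norm of a vector. The $j$th column of $M$ is $M_j$. The variable $g$ is standard normal, with density $\varphi$ and distribution function $\Phi$, and
\[
p(s)=\PP(|g|>s),\qquad m(s)=\E(|g|-s)_+^2 .
\]
Since the radius scales with the variances, we normalize by working in
\[
\Cd=\{\Sigma\in\Sdpp:\ \Sigma_{jj}\le1\text{ for all }j\}.
\]
Throughout, $\alpha\in(0,1/2)$ is fixed and $z=\Phi^{-1}(1-\alpha)$. Limits are taken as $n\to\infty$, and $d=d_n\geq1$ is any sequence with
\begin{equation}\label{eq:growth}
\log d=O(n^{1/10}).
\end{equation}

The amount by which the certificate fails is
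\begin{equation}\label{eq:T}
T(\lambda)=\mathcal R(K_\lambda)-\mathcal L_\lambda(K_\lambda)=\ip{K_\lambda}{\Sigma-A_n}-\lambda\norm{K_\lambda}_1 .
\end{equation}
Define
\[
\Lambda_n=\sup\{\lambda>0:T(\lambda)>0\},\qquad\sup\varnothing=0,
\]
so that every radius above $\Lambda_n$ is safe. By H\"older's inequality, $\Lambda_n\le\norm{A_n-\Sigma}_\infty$. The right-hand side is the robust Wasserstein profile function on which RobSel is calibrated.

The function $m$ is continuous and decreasing, so there is a unique $\tau_n>0$ with
\begin{equation}\label{eq:tau}
\tau_n=z\sqrt{\frac2d}+\frac d{\sqrt n}\,m(\tau_n).
\end{equation}
We set
\[
\ls=\tau_n/\sqrt n,\qquad a_n=\tau_n\sqrt{d/2}.
\]
Then $a_n\ge z$, and $a_n\to\infty$ exactly when $d^3/n\to\infty$.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\Sigma=I$ and $\varepsilon\in(0,1)$. Then
\[
\PP\big(T(\lambda)>0\text{ for all }0<\lambda\le(1-\varepsilon)\ls\big)\ \ge\ \Phi\Big(-z+\frac{\varepsilon a_n}2\Big)-o(1).
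\]
In particular, the lower limit of this probability exceeds $\alpha$, and it equals one if $d^3/n\to\infty$.
\end{theorem}

Equation~\eqref{eq:tau}, multiplied by $d/\sqrt n$, is a balance of three terms. The penalty on the diagonal provides a margin $\lambda d$. The margin must cover the fluctuation of $\tr A_n$, which contributes $z\sqrt{2d/n}$. It must also cover the overfitting by false edges, net of their own penalty, which is $d^2m(\tau_n)/n$. For small $\tau_n$ the last term is $d^2/n$, the familiar optimism correction of \citet{Aka73}.

\begin{remark}
The theorem concerns all small radii at once, so it applies to data-driven choices. If $d^3/n\to\infty$, any rule $\hat\lambda$ that is safe with probability $1-\alpha$ at $\Sigma=I$ satisfies $\PP(\hat\lambda>(1-\varepsilon)\ls)\ge1-\alpha-o(1)$.
\end{remark}

\section{Selection of the smallest safe radius}\label{sec:upper}

The main result is that no covariance matrix needs a larger radius than the identity does, to first order.

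\begin{theorem}[Matching upper bound for every covariance]\label{thm:upper}
Let $\varepsilon\in(0,1)$. Then
\[
\sup_{\Sigma\in\Cd}\PP\big(\Lambda_n>(1+\varepsilon)\ls\big)\ \le\ \Phi\Big(-z-\frac{\varepsilon a_n}2\Big)+o(1).
\]
In particular, the upper limit of the left-hand side is less than $\alpha$, and it equals zero if $d^3/n\to\infty$.
\end{theorem}

\begin{corollary}[The smallest safe radius]\label{cor:main}
The supremum over $\Sigma\in\Cd$ of the $1-\alpha$ quantile of $\Lambda_n$ is $(1+o(1))\ls$. Moreover,
\[
\ls\sim
\begin{cases}
z\sqrt{2/(nd)}+d/n&\text{if }d/\sqrt n\to0,\\[2pt]
\tau(t)/\sqrt n&\text{if }d/\sqrt n\to t\in(0,\infty),\\[2pt]
\sqrt{2\log(d/\sqrt n)/n}&\text{if }d/\sqrt n\to\infty,
\end{cases}
\]
where $\tau(t)$ is the root of $\tau=t\,m(\tau)$.
\end{corollary}
\begin{proof}
The first claim follows from Theorems~\ref{thm:lower} and~\ref{thm:upper}. The second follows from \eqref{eq:tau}, because $m(0)=1$ and $\log m(s)\sim-s^2/2$ as $s\to\infty$.
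\end{proof}

\begin{remark}[Unknown variances]
Multiplying $\Sigma$, $A_n$ and $\lambda$ by one constant leaves $T$ unchanged. Also, $\max_j(A_n)_{jj}\ge(1-o_P(1))\max_j\Sigma_{jj}$. Hence the radius
\[
\hat\lambda=(1+\varepsilon)\,\ls\max_j(A_n)_{jj}
\]
is safe with probability at least $1-\alpha$ for large $n$, uniformly over all $\Sigma\in\Sdpp$. Computing it requires no resampling.
\end{remark}

The three cases of Corollary~\ref{cor:main} need different arguments, and we state the key step of each. For $d\ll\sqrt n$, the function $T$ is controlled by a matrix whose eigenvalue distribution does not depend on $\Sigma$.

\begin{proposition}[A pivotal bound]\label{prop:pivot}
Let $n\ge d$, $\Sigma\in\Sdpp$ and $B=A_n^{-1/2}\Sigma A_n^{-1/2}$. If $\norm{B-I}_F\le1$, then for every $\lambda>0$,
\[
T(\lambda)\le\tr B-d-\big(1-\norm{B-I}_F\big)\frac{\lambda d}{\lambda+\tr(A_n)/d}.
\]
\end{proposition}

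\begin{remark}[A finite-sample rule]
Let $q$ be the $1-\alpha$ quantile of $(\tr B-d)_+/[d(1-\norm{B-I}_F)_+]$, a ratio we read as $\infty$ when the denominator vanishes. It depends only on $n$, $d$ and $\alpha$. If $q<1$, then for every $\Sigma\in\Sdpp$, with probability at least $1-\alpha$, all positive radii $\lambda\ge\frac q{1-q}\tr(A_n)/d$ are safe.
\end{remark}

For $d\gg\sqrt n$, the next result shows that the radius need not dominate every entry of $A_n-\Sigma$. Each row may have about $\sqrt n$ entries above it.

\begin{proposition}[Many entries may exceed the radius]\label{prop:large}
For each $\varepsilon\in(0,1]$ there is $c_\varepsilon\in(0,1)$ with the following property. Suppose that $d\to\infty$ and that $u=u_n\ge1$ satisfies $d\,p(u)+\log d\le c_\varepsilon u\sqrt n$ for large $n$. Then
\[
\sup_{\Sigma\in\Cd}\PP\Big(\Lambda_n>\frac{(1+\varepsilon)u}{\sqrt n}\Big)\le\frac1{c_\varepsilon u}+o(1).
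\]
\end{proposition}

For $d\asymp\sqrt n$, a positive fraction of the entries exceed the radius, and an exact inequality is needed. We approximate the graphical lasso by an ordinary lasso with Gaussian noise. For that problem, an orthogonal design with no signal is the worst case, coordinate by coordinate.

\begin{lemma}[An extremal inequality for the lasso]\label{lem:lasso}
Let $x_1,\dots,x_r$ be linearly independent vectors of a Euclidean space. Let $y=\theta+\sigma\xi$, where $\theta$ is any fixed vector and $\xi$ is standard Gaussian, and let $\hat\beta$ minimize $\frac12\norm{y-\sum_j\beta_jx_j}^2+\lambda\norm\beta_1$. Then for every $j$,
\[
\E\big[\hat\beta_j\ip{x_j}{\sigma\xi}-\lambda|\hat\beta_j|\big]\le\sigma^2\,m\Big(\frac\lambda{\sigma\norm{x_j}}\Big),
\qquad
\E\big[\hat\beta_j\ip{x_j}{\sigma\xi}\big]\le\sigma^2 .
\]
The first bound is an equality when the $x_j$ are orthogonal and $\theta=0$.
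\end{lemma}

The second bound is a coordinatewise form of the known degrees of freedom formula \citep{TT12}. The first is the one that yields the constant $\tau(t)$.

\section{Comparison with RobSel and analysis}\label{sec:compare}

Let $\delta_n(\Sigma)$ be the $1-\alpha$ quantile of $\norm{A_n-\Sigma}_\infty$, which is the radius that RobSel estimates. Take $\Sigma=I$ and $d\to\infty$. The $d$ diagonal entries of $A_n$ are independent with variance $2/n$, and the off-diagonal entries have variance $1/n$. Cram\'er's moderate deviation theorem and a union bound show that
\begin{equation}\label{eq:max}
\max_j\big(1-(A_n)_{jj}\big)\quad\text{and}\quad\norm{A_n-I}_\infty\quad\text{both equal}\quad(2+o_P(1))\sqrt{\frac{\log d}n}.
\end{equation}
Thus $\delta_n(I)\sim2\sqrt{\log d/n}$, and Corollary~\ref{cor:main} gives the following first-order comparison.

\begin{center}
\renewcommand{\arraystretch}{1.3}
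\begin{tabular}{lll}
\toprule
Dimension&Smallest safe radius $\ls$&Ratio $\delta_n(I)/\ls$\\
\midrule
$1\ll d\ll n^{1/3}$&$z\sqrt{2/(nd)}$&$\sqrt{2d\log d}\,/z$\\
$n^{1/3}\ll d\ll n^{1/2}$&$d/n$&$2\sqrt{n\log d}\,/d$\\
$d\sim t\sqrt n$&$\tau(t)/\sqrt n$&$2\sqrt{\log d}\,/\tau(t)$\\
$d\gg n^{1/2}$&$\sqrt{2\log(d/\sqrt n)/n}$&$\sqrt{2\log d/\log(d/\sqrt n)}$\\
\bottomrule
\end{tabular}
\end{center}

The ratio is largest at $d\asymp n^{1/3}$, where $\ls\asymp n^{-2/3}$ and the ratio has order $n^{1/6}\sqrt{\log n}$. It tends to $2$ when $d\asymp n$, and its limit is never below $\sqrt2$. The confidence level stops affecting $\ls$ once $d\gg n^{1/3}$.

For $1\ll d\ll\sqrt n$ the gap is not special to the identity. One diagonal entry already forces $\delta_n(\Sigma)\gtrsim n^{-1/2}$ for every correlation matrix $\Sigma$, whereas $\ls=o(n^{-1/2})$.

As an illustration, take $d=100$, $\alpha=0.1$ and $n=75,200,1000$, values used by \citet{COP19}. Equation~\eqref{eq:tau} gives $\tau_n\approx1.22$, $1.08$ and $0.85$, against $2\sqrt{\log d}\approx4.29$. These numbers evaluate the asymptotic formulas and are not finite-sample guarantees.

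\begin{remark}[Uniform bounds cannot reach the threshold]\label{rem:uniform}
Suppose that $\mathcal R(K)\le\mathcal L_\lambda(K)$ for all $K\in\Sdpp$. Letting $K\to e_je_j^\top$ gives $\lambda\ge\Sigma_{jj}-(A_n)_{jj}$ for each $j$. By \eqref{eq:max}, at $\Sigma=I$ this requires $\lambda\ge(1-o_P(1))\delta_n(I)$. So RobSel is first-order optimal for the simultaneous guarantee, and the whole improvement comes from using the optimality of $K_\lambda$.
\end{remark}

\section{Conclusion}\label{sec:concl}

One scalar equation determines the smallest radius at which the graphical lasso certifies its own out-of-sample loss, and independent coordinates are asymptotically the worst case. The equation shows by how much the coverage criterion can be relaxed for this purpose.

The result has two limitations. The constants are specific to Gaussian data, although the robust formulation itself is not. Also, safety is a different goal from graph recovery: at the radius $\ls$ many noise entries exceed the threshold, so a larger radius is appropriate when false edges are the concern. Finding the smallest safe radius under moment assumptions, or for the other $\ell_p$ penalties of \citet{COP19}, remains open.

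\appendix

\section{Facts used in the proofs}

We write $A=A_n$ and $N=A-\Sigma$. The $n\times d$ data matrix is $Z=G\Sigma^{1/2}$, where $G$ has independent standard normal entries. Thus
\[
N=\Sigma^{1/2}H\Sigma^{1/2},\qquad H=G^\top G/n-I .
\]
The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on $n$, $d$ or $\Sigma$.

\subsection{Probabilistic facts}

\begin{enumerate}[label=(F\arabic*),itemsep=3pt]
\item\label{F:tail} For $s\ge0$ and $k\in\{1,2,4\}$, we have $p(s)\asymp\varphi(s)/(1+s)$ and $\E(|g|-s)_+^k\asymp p(s)(1+s)^{-k}$. Hence $|p'|/p$ and $|m'|/m$ are at most $C(1+s)$.

\item\label{F:conc} For a standard Gaussian vector $\xi$, the Poincar\'e inequality $\Var f(\xi)\le\E\norm{\nabla f(\xi)}^2$ holds. If $f$ is $1$-Lipschitz, then $\PP(f(\xi)-\E f(\xi)\ge s)\le e^{-s^2/2}$. By Bernstein's inequality, for $\Sigma\in\Cd$ and $s\le1$, each of $\norm N_\infty$ and $\max_j|A_{jj}/\Sigma_{jj}-1|$ exceeds $s$ with probability at most $2d^2e^{-cns^2}$. See \citet{BLM13}.

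\item\label{F:wishart} If $d\le n$, all singular values of $G$ lie within $\sqrt d+s$ of $\sqrt n$ with probability at least $1-2e^{-s^2/2}$ \citep{DS01}. For fixed $P,Q\in\Sd$, direct computation gives
\[
\Var\ip PH=\frac2n\norm P_F^2,\qquad\E\tr(PHQH)=\frac{\tr P\tr Q+\tr(PQ)}n .
\]
With the Poincar\'e inequality, these facts give $\norm H_F^2=d^2/n+O_P(d/n)$ for $d\le n$. For any $d$, the standardized $\chi^2_{nd}$ variable $\zeta_n=\tr H/\sqrt{2d/n}$ converges in law to $\mathcal N(0,1)$.

\item\label{F:KL} For $P\succeq0$, $\E\norm{P^{1/2}HP^{1/2}}\le C\big(\sqrt{\norm P\tr P/n}+\tr P/n\big)$ \citep{KL17}.

\item\label{F:sidak} A centered Gaussian vector in $\R^d$ with variances at most one lies in $[-u,u]^d$ with probability at least $(1-p(u))^d$ \citep{Sid67}.

\item\label{F:pisier} Let $f$ be matrix valued, locally Lipschitz and of polynomial growth, and let $\xi,\xi'$ be independent standard Gaussian vectors. Then $\E\norm{f(\xi)-\E f(\xi)}\le\frac\pi2\E\norm{f'(\xi)\xi'}$ \citep{Pis86}. A centered Gaussian $d\times d$ matrix $M$ satisfies $(\E\norm M)^2\le2\log(2d)\max\{\norm{\E MM^\top},\norm{\E M^\top M}\}$ \citep[Theorem 4.1.1]{Tro15}.

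\item\label{F:semi} If $d\to\infty$ and $d/n\to0$, the empirical spectral distribution of $\sqrt{n/d}\,H$ converges weakly in probability to the semicircle law of variance one \citep{BY88}.
\end{enumerate}

\subsection{Optimality conditions}

For $S\succeq0$ and $\lambda>0$, let $K(S,\lambda)$ minimize \eqref{eq:glasso} with $S$ in place of $A_n$. The minimizer exists and is unique \citep{BEA08}. For $K,K'\in\Sdpp$, define
\[
J(K,K')=\ip{K-K'}{K'^{-1}-K^{-1}}=\norm{K^{-1/2}(K-K')K'^{-1/2}}_F^2=\sum_i(x_i+x_i^{-1}-2),
\]
where the $x_i$ are the eigenvalues of $K'^{-1}K$.

\begin{lemma}\label{lem:kkt}
Let $K=K(S,\lambda)$, $V=K^{-1}$ and $b=\lambda\norm K_1$.
\begin{enumerate}[label=(\alph*)]
\item $\norm{V-S}_\infty\le\lambda$, $V_{jj}=S_{jj}+\lambda$, and $\ip KS=d-b$.
\item $\norm{K^{1/2}SK^{1/2}-I}_F\le b$.
\item If $K'=K(S',\lambda')$, then $J(K,K')\le\ip{K-K'}{S'-S}+(\lambda'-\lambda)(\norm K_1-\norm{K'}_1)$.
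\end{enumerate}
\end{lemma}
\begin{proof}
The optimality condition says that $E=V-S$ is a subgradient of $\lambda\norm\cdot_1$ at $K$. This gives (a). The square of the left side of (b) is
\[
\tr(KEKE)=\sum_{i,j,k,l}K_{ij}E_{jk}K_{kl}E_{li}\le\lambda^2\norm K_1^2 .
\]
For (c), let $E'=K'^{-1}-S'$. Then $J(K,K')=\ip{K-K'}{S'-S+E'-E}$, and the subgradient inequalities give $\ip{K-K'}{E'}\le\lambda'(\norm K_1-\norm{K'}_1)$ and $\ip{K-K'}E\ge\lambda(\norm K_1-\norm{K'}_1)$.
\end{proof}

From now on, $K=K_\lambda$, $V=K^{-1}$, $b=b(\lambda)=\lambda\norm K_1$ and $U=-\ip KN$. By \eqref{eq:T} and Lemma~\ref{lem:kkt}(a),
\begin{equation}\label{eq:T2}
T(\lambda)=U-b=\ip K\Sigma-d .
\end{equation}

\section{Proofs for the paper}

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $\Sigma=I$ and $\tau=\tau_n$. Let $R$ have zero diagonal and off-diagonal entries $R_{jk}=\operatorname{sign}(A_{jk})(|A_{jk}|-\ls)_+$. The link between the graphical lasso and thresholding appears in \citet{Soj16}, and operator norms of such matrices are studied by \citet{DM16}. We prove what we need directly.

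\emph{Step 1: a deterministic bound.} Suppose that $\norm R\le1/4$ and $\lambda\le\ls$, and put $M=(I-2R)^{1/2}$. Expanding $\norm{K^{1/2}-V^{1/2}M}_F^2\ge0$ gives
\[
\tr K\ge2\tr M-\tr V+2\ip RV .
\]
By Lemma~\ref{lem:kkt}(a), $\tr V=\tr A+\lambda d$ and $\ip RV\ge\ip RA-\ls\norm R_1=\norm R_F^2$. Moreover, $\tr R=0$ and $\sqrt{1-2x}\ge1-x-x^2/2-C|x|^3$ for $|x|\le1/4$. Hence, by \eqref{eq:T2},
\begin{equation}\label{eq:lowdet}
T(\lambda)\ge(1-C\norm R)\norm R_F^2-\tr H-\lambda d .
\end{equation}
We claim that
\begin{equation}\label{eq:claims}
\norm R_F^2\ge\frac{d^2m(\tau)}n-o_P(d\ls),\qquad\norm R=o_P(1).
\end{equation}
By passing to subsequences, we may assume that $d$ is bounded or that $d\to\infty$. If $d$ is bounded, both claims hold because $d^2/n=o(d\ls)$ and $\norm R_F\le\norm H_F=o_P(1)$. So let $d\to\infty$, and put $\ell=\log(nd)$. By \eqref{eq:tau} and \eqref{eq:growth}, $\tau^2\le C\ell$ and $\ell=O(n^{1/10})$.

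\emph{Step 2: the Frobenius norm.} Given the data column $Z_j$, the entries $A_{jk}$ with $k\ne j$ are independent $\mathcal N(0,A_{jj}/n)$. The conditional mean of $\norm{R_j}^2$ is therefore $(d-1)A_{jj}\,m(\tau/\sqrt{A_{jj}})/n$. Since $A_{jj}=1+O_P(n^{-1/2})$ and $\tau^2=o(\sqrt n)$, fact \ref{F:tail} shows that this mean is $(1+o_P(1))\,d\,m(\tau)/n$. It also shows that the conditional variance, divided by the squared conditional mean, is $O_P(1/(d\,p(\tau)))$.

We have $d\,p(\tau)\to\infty$. Indeed, $p(\tau)\ge p(1)$ when $\tau\le1$, and otherwise we use $d\,p(\tau)\ge c\,d\,m(\tau)=c\sqrt n(\tau-z\sqrt{2/d})$. So the identically distributed variables $\omega_j=n\norm{R_j}^2/(d\,m(\tau))$ tend to one in probability, and $\E(1-\omega_j)_+\to0$. Averaging over $j$ gives $\norm R_F^2\ge(1-o_P(1))d^2m(\tau)/n$. This proves the first claim, because $d^2m(\tau)/n\le d\ls$.

\emph{Step 3: the operator norm.} Let $\chi_{jk}$ be the indicator that $R_{jk}\ne0$. Put $\nu=\max_j\sum_k\chi_{jk}$ and $\epsilon_n=\norm N_\infty$. Changing the sign of a data column shows that $\E R=0$. The derivative of $R$ in the direction of an independent copy $Z'$ of $Z$ is $M+M^\top$, where now $M_{jk}=\chi_{jk}Z_j^\top Z'_k/n$.

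Given $Z$, the matrix $M$ is centered Gaussian with independent columns. The conditional mean of $M^\top M$ is diagonal, with entries at most $\nu(1+\epsilon_n)/n$. The conditional mean of $MM^\top$ has entries $A_{jj'}\sum_k\chi_{jk}\chi_{j'k}/n$, so its absolute row sums are at most $(\nu(1+\epsilon_n)+\nu^2\epsilon_n)/n$. By \ref{F:pisier} and Jensen's inequality,
\begin{equation}\label{eq:Rop}
(\E\norm R)^2\le\frac{C\ell}n\,\E\big[\nu+\nu^2\epsilon_n\big].
\end{equation}
Given $Z_j$, the count $\sum_k\chi_{jk}$ is binomial with parameters $d-1$ and $p(\tau/\sqrt{A_{jj}})$. By \ref{F:tail}, the second parameter is at most $Cp(\tau)$ when $|A_{jj}-1|\le C\sqrt{\ell/n}$. Also, $d\,p(\tau)\le C(1+\tau)^2d\,m(\tau)\le C\ell^{3/2}\sqrt n$. By \ref{F:conc} and Chernoff's bound, outside an event of probability $C(nd)^{-10}$,
\[
\epsilon_n\le C\sqrt{\ell/n},\qquad\nu\le C\ell^{3/2}\sqrt n .
\]
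The exceptional event contributes $o(1)$ to \eqref{eq:Rop}, because $\nu\le d$ and $\E\epsilon_n^2\le2d^2/n$. The remaining contribution is at most $C\ell^{9/2}/\sqrt n\to0$. This proves \eqref{eq:claims}.

\emph{Step 4: conclusion.} By \eqref{eq:tau},
\begin{equation}\label{eq:units}
d\ls=a_n\sqrt{2d/n},\qquad d^2m(\tau_n)/n=(a_n-z)\sqrt{2d/n}.
\end{equation}
Substituting \eqref{eq:claims} into \eqref{eq:lowdet}, we obtain, with probability tending to one,
\[
\inf_{0<\lambda\le(1-\varepsilon)\ls}\frac{T(\lambda)}{\sqrt{2d/n}}\ge\frac{\varepsilon a_n}2-z-\zeta_n .
\]
The theorem follows from the asymptotic normality of $\zeta_n$.\qed

\subsection{Proof of Proposition~\ref{prop:pivot}}

Let $Y=A^{1/2}KA^{1/2}$. By Lemma~\ref{lem:kkt}(a) and (b), $\tr(Y-I)=-b$ and $\norm{Y-I}_F\le b$. Therefore
\[
\ip K\Sigma=\ip YB=\tr B+\tr(Y-I)+\ip{Y-I}{B-I}\le\tr B-b\,(1-\norm{B-I}_F).
\]
Now use \eqref{eq:T2} and $b\ge\lambda\tr K\ge\lambda d^2/\tr V=\lambda d^2/(\tr A+\lambda d)$.\qed

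\subsection{Proof of Proposition~\ref{prop:large}}

Step 1 splits each column of the noise into a bounded part and a part of small Euclidean size. Such splittings are used to analyze the lasso below the universal threshold \citep{SZ13,BLT18}. The other steps show that the small parts are harmless for any $\Sigma$. All estimates are uniform over $\Cd$, and $C$ denotes absolute constants.

\emph{Step 1: splitting the columns.} Regressing the data matrix on its column $Z_j$ gives
\[
N_j=\Big(\frac{A_{jj}}{\Sigma_{jj}}-1\Big)\Sigma_j+\sqrt{\frac{A_{jj}}n}\,L^{(j)}\xi^{(j)} .
\]
Here $L^{(j)}$ is a fixed $d\times(d-1)$ matrix with $L^{(j)}L^{(j)\top}=\Sigma-\Sigma_j\Sigma_j^\top/\Sigma_{jj}\preceq\Sigma$, and $\xi^{(j)}$ is standard Gaussian and independent of $Z_j$. Let $\pi_j$ be the Euclidean projection onto the symmetric convex set $\{x:\norm{L^{(j)}x}_\infty\le u\}$. Define a matrix $F$, not necessarily symmetric, by its columns
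\[
F_j=\Big(\frac{A_{jj}}{\Sigma_{jj}}-1\Big)\Sigma_j+\sqrt{\frac{A_{jj}}n}\,L^{(j)}\big(\xi^{(j)}-\pi_j(\xi^{(j)})\big).
\]
The distance $\norm{\xi^{(j)}-\pi_j(\xi^{(j)})}$ is a $1$-Lipschitz function of $\xi^{(j)}$. By \ref{F:sidak}, it vanishes with probability at least $e^{-2dp(u)}$. By \ref{F:conc}, its mean is then at most $2\sqrt{dp(u)}$, and it exceeds $2\sqrt{dp(u)}+2\sqrt{\log d}$ with probability at most $d^{-2}$.

Both $|\beta^\top\Sigma_j|$ and $\norm{L^{(j)\top}\beta}$ are at most $(\beta^\top\Sigma\beta)^{1/2}$. Using \ref{F:conc} for the diagonal of $A$, we find that, with probability tending to one,
\begin{equation}\label{eq:split}
\norm{N-F}_\infty\le\Big(1+\frac\varepsilon2\Big)\frac u{\sqrt n},\qquad|\beta^\top F_j|\le\rho\,(\beta^\top\Sigma\beta)^{1/2}\quad\text{for all }j\text{ and }\beta\in\R^d,
\end{equation}
where $\rho^2=C(dp(u)+\log d)/n\le Cc_\varepsilon u/\sqrt n$.

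Each coordinate of $L^{(j)}(x-\pi_j(x))$ is an odd $1$-Lipschitz function of $x$, so its second moment at $x=\xi^{(j)}$ is at most one. Hence
\begin{equation}\label{eq:entry}
\E|F_{kj}|+\E|N_{kj}|\le C/\sqrt n\quad\text{for all }k,j.
\end{equation}

\emph{Step 2: comparing $\Sigma$ with the fitted covariance.} With probability tending to one, for all $\lambda\ge u/\sqrt n$ and all $\beta$,
\begin{equation}\label{eq:compare}
\beta^\top\Sigma\beta\le C\big(\beta^\top V\beta+\lambda\norm\beta_1^2\big).
\end{equation}
If $d\le n/16$, this follows from $\norm{A-V}_\infty\le\lambda$ and $\Sigma\preceq2A$, which holds with probability tending to one by \ref{F:wishart}. If $d>n/16$, the hypothesis gives $p(u)\le4u/\sqrt d$, and so $u^2\ge\frac12\log d$ for large $d$. Then \ref{F:conc} gives $\norm N_\infty\le Cu/\sqrt n$ with probability tending to one, so that $\norm{\Sigma-V}_\infty\le C\lambda$.

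\emph{Step 3: deterministic reference points.} For $i\ge0$, let $\lambda_i=2^i(1+\varepsilon)u/\sqrt n$ and $K^{(i)}=K(\Sigma,4\lambda_i)$. Put $\eta=\varepsilon/100$. The matrices $K^{(i)}$ are not random. By \eqref{eq:entry} and Markov's inequality,
\begin{equation}\label{eq:markov}
|\ip{K^{(i)}}N|+|\ip{K^{(i)}}F|\le\eta\lambda_i\norm{K^{(i)}}_1\quad\text{for all }i\ge0,
\end{equation}
except with probability at most $\sum_iC/(\eta2^iu)\le C/(\eta u)$.

\emph{Step 4: no large radius is unsafe.} Assume \eqref{eq:split}, \eqref{eq:compare} and \eqref{eq:markov}. Suppose that some $\lambda\in[\lambda_i,2\lambda_i)$ is unsafe, so that $U>b>0$. Write
\[
K^\circ=K^{(i)},\qquad b^\circ=\lambda\norm{K^\circ}_1,\qquad\Delta=K-K^\circ,\qquad J=J(K,K^\circ).
\]
Since $\lambda\le4\lambda_i-\lambda\le3\lambda$, Lemma~\ref{lem:kkt}(c) and \eqref{eq:markov} give $J\le U+\eta b^\circ+3b-b^\circ$. Thus
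\begin{equation}\label{eq:JU}
J\le4U,\qquad b^\circ\le8U .
\end{equation}
Let $\Theta$ have unit columns that point along the columns of $V^{1/2}\Delta$. Then
\[
\sum_j(\Delta_j^\top V\Delta_j)^{1/2}=\ip\Theta{V^{1/2}\Delta}=\ip{\Theta(K^\circ)^{1/2}}{V^{1/2}\Delta(K^\circ)^{-1/2}}\le\sqrt{\norm{K^\circ}_1J},
\]
because $\norm{\Theta(K^\circ)^{1/2}}_F^2=\sum_{j,k}K^\circ_{jk}\Theta_j^\top\Theta_k\le\norm{K^\circ}_1$. Apply \eqref{eq:split} and \eqref{eq:compare} to each column of $\Delta$, and then use \eqref{eq:JU}:
\[
|\ip\Delta F|\le C\rho\Big(\sqrt{\norm{K^\circ}_1J}+\sqrt\lambda\,\norm\Delta_1\Big)\le\frac{C\rho}{\sqrt\lambda}\big(\sqrt{b^\circ J}+b+b^\circ\big)\le C\sqrt{c_\varepsilon}\,U .
\]
Consequently,
\[
U=-\ip K{N-F}-\ip\Delta F-\ip{K^\circ}F\le\frac{1+\varepsilon/2}{1+\varepsilon}\,b+C\sqrt{c_\varepsilon}\,U+\eta b^\circ\le\Big(1-\frac\varepsilon4+C\sqrt{c_\varepsilon}+8\eta\Big)U .
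\]
For small $c_\varepsilon$ this contradicts $U>0$. Hence $\Lambda_n\le\lambda_0$. Decreasing $c_\varepsilon$ if necessary, the probability in Step 3 is at most $1/(c_\varepsilon u)$.\qed

\subsection{Proof of Lemma~\ref{lem:lasso}}

Write $\xi=g\,x_j/\norm{x_j}+\xi^\perp$ with $\xi^\perp$ orthogonal to $x_j$, and condition on $\xi^\perp$. Put $h(g)=\norm{x_j}\hat\beta_j/\sigma$ and $s=\lambda/(\sigma\norm{x_j})$. It suffices to show that $\E[gh(g)-s|h(g)|]\le m(s)$ and $\E[gh(g)]\le1$.

Suppose that $h(g_0)>0$. If we move $y$ along $x_j$ and change only $\hat\beta_j$ so as to keep the residual fixed, the optimality conditions continue to hold as long as $\hat\beta_j\ge0$. So $h(g)=h(g_0)+g-g_0$ whenever the right side is nonnegative. The symmetric statement holds when $h(g_0)<0$. Also, $h(g)\to\pm\infty$ as $g\to\pm\infty$, since $\hat\beta$ stays within a bounded distance of the least squares solution. Therefore
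\[
h(g)=(g-a)_+-(-a'-g)_+\qquad\text{for some }a\ge-a'.
\]
The residual is the projection of $y$ onto a convex set \citep{TT12}. Its inner product with $x_j/(\sigma\norm{x_j})$ is thus a $1$-Lipschitz function of $g$. This function equals $s$ at $g=a$ and $-s$ at $g=-a'$, so $a+a'\ge2s$.

Gaussian integration by parts gives $\E[gh(g)]=\PP(g>a)+\PP(g<-a')\le1$, and
\[
\E[gh(g)-s|h(g)|]=f(a)+f(a'),\qquad f(x)=\PP(g>x)-s\,\E(g-x)_+ .
\]
We have $f'(x)=s\PP(g>x)-\varphi(x)$, which is negative for $x\ge s$, and $f''(x)=(x-s)\varphi(x)$. Assume without loss of generality that $a\ge a'$. If $a'\ge s$, then $f(a)+f(a')\le2f(s)$. Otherwise $a'=s-w$ with $w>0$ and $a\ge s+w$, so
\[
f(a)+f(a')\le f(s+w)+f(s-w).
\]
The right side is an even function of $w$, with second derivative $w(\varphi(s+w)-\varphi(s-w))\le0$. It is therefore at most $2f(s)$. Finally, $2f(s)=2\E[(g-s)(g-s)_+]=m(s)$. For orthogonal $x_j$ and $\theta=0$ we have $a=a'=s$, which gives equality.\qed

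\subsection{Two lemmas for the critical dimension}\label{sec:crit}

In this subsection $d/\sqrt n\to t\in(0,\infty)$, and $\Sigma\in\Cd$ varies arbitrarily with $n$. Constants may depend on $t$ and on the other fixed parameters. By \ref{F:wishart}, the event
\[
\mathcal H=\{\norm H\le3\sqrt{d/n},\ \norm H_F\le2t\}
\]
has probability tending to one. On $\mathcal H$, for large $n$, we have $\Sigma\preceq2A$ and $\max_jA_{jj}\le1+o(1)$. Lemma~\ref{lem:kkt}(b) then gives $\norm{K^{1/2}\Sigma^{1/2}}^2\le2(1+b)$. Hence, if $K$ and $K'$ are solutions for samples in $\mathcal H$ with penalty values $b,b'\le\bar b$, then for every $M\in\Sd$,
\begin{equation}\label{eq:star}
|\ip{K-K'}{\Sigma^{1/2}M\Sigma^{1/2}}|\le2(1+\bar b)\sqrt{J(K,K')}\,\norm M_F .
\end{equation}

\begin{lemma}[Unsafe radii have bounded penalty]\label{lem:apriori}
Fix $0<\tau_-<\tau_+$. The supremum of $b(\lambda)$ over the unsafe $\lambda\in[\tau_-/\sqrt n,\tau_+/\sqrt n]$ is $O_P(1)$.
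\end{lemma}
\begin{proof}
Let $\lambda^\circ=2\tau_+/\sqrt n$, $K^\circ=K(\Sigma,\lambda^\circ)$, $b^\circ=\lambda^\circ\norm{K^\circ}_1$ and $P=\Sigma^{1/2}K^\circ\Sigma^{1/2}$. By Lemma~\ref{lem:kkt}, $\tr P\le d$ and $\norm P\le1+b^\circ$. By \ref{F:wishart}, $\ip{K^\circ}N=\ip PH=O_P(1)$. For an unsafe $\lambda$ in the given range we have $b<U$, so Lemma~\ref{lem:kkt}(c) gives, with $J=J(K,K^\circ)$,
\begin{equation}\label{eq:ap1}
J+b^\circ/2\le CU+O_P(1).
\end{equation}
Here and below, the $O_P$ and $o_P$ terms do not depend on $\lambda$.

On $\mathcal H$ we have $U\le\norm H\ip K\Sigma\le2d\norm H=O(n^{1/4})$. Along those $n$ for which $b^\circ>n^{1/3}$, inequality \eqref{eq:ap1} shows that, with probability tending to one, the range contains no unsafe radius. So we may assume that $b^\circ\le n^{1/3}$.

The matrix $N^\circ=(K^\circ)^{1/2}N(K^\circ)^{1/2}$ has the same eigenvalues as $P^{1/2}HP^{1/2}$. Thus $\norm{N^\circ}_F=O_P(1)$ by \ref{F:wishart}, and $\norm{N^\circ}=O_P(n^{-1/12})$ by \ref{F:KL}. Let $Y=(K^\circ)^{-1/2}K(K^\circ)^{-1/2}$. Then $Y\preceq2I+(Y+Y^{-1}-2I)$, and the matrix in parentheses is positive semidefinite with trace $J$. By the Cauchy--Schwarz inequality,
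\[
\ip{Y-I}{N^\circ}^2\le\norm{Y^{-1/2}(Y-I)}_F^2\,\norm{Y^{1/2}N^\circ}_F^2\le J\big(2\norm{N^\circ}_F^2+J\norm{N^\circ}^2\big).
\]
Since $U=-\ip{K^\circ}N-\ip{Y-I}{N^\circ}$, we get $U\le O_P(1)(1+\sqrt J)+o_P(1)J$. Together with \eqref{eq:ap1}, this gives $J=O_P(1)$, and then $b<U=O_P(1)$.
\end{proof}

\begin{lemma}[Reduction to a lasso]\label{lem:linear}
Fix $\tau,\bar b,\eta>0$ and let $\lambda=\tau/\sqrt n$. Then
\[
\PP\big(b(\lambda)\le\bar b,\ T(\lambda)>t^2m(\tau)-t\tau+\eta\big)\to0 .
\]
\end{lemma}
\begin{proof}
Let $\mathcal E=\mathcal H\cap\{b(\lambda)\le\bar b\}$, viewed as a set of matrices $G$. It suffices to consider subsequences along which $\PP(\mathcal E)$ is bounded away from zero.

\emph{Step 1: a deterministic center.} For $G,G'\in\mathcal E$, Lemma~\ref{lem:kkt}(c) and \eqref{eq:star} give
\[
\sqrt{J(K,K')}\le C\norm{H-H'}_F\le C\min\{1,\norm{G-G'}_F/\sqrt n\}.
\]
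In particular, $C^{-1}K'\preceq K\preceq CK'$. Let $K_*$ be the solution at one fixed point of $\mathcal E$. The map $G\mapsto Y=K_*^{-1/2}KK_*^{-1/2}$ is then $C/\sqrt n$-Lipschitz on $\mathcal E$ in the Frobenius norm. It takes values in the closed convex set $\{Y:\norm{Y-I}_F\le C,\ Y\succeq C^{-1}I\}$. By Kirszbraun's theorem, followed by projection onto this set, it extends to all $G$ with the same Lipschitz constant and with values in the same set. Define
\[
\bar K=K_*^{1/2}(\E Y)K_*^{1/2},\qquad\bar V=\bar K^{-1},\qquad D=\bar V^{1/2}K_*^{1/2}(Y-\E Y)K_*^{1/2}\bar V^{1/2}.
\]
Then $D$ is centered and $C/\sqrt n$-Lipschitz, with $\norm D_F\le C$ and $I+D\succeq C^{-1}I$. On $\mathcal E$,
\[
K=\bar K^{1/2}(I+D)\bar K^{1/2}.
\]
Applying \ref{F:conc} to $v^\top Dv$, for $v$ in a $1/4$-net of the unit sphere, gives $\norm D=O_P(\sqrt{d/n})=o_P(1)$.

We record three bounds:
\begin{equation}\label{eq:center}
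\lambda\tr\bar K\le C,\qquad\norm{\bar K^{1/2}\Sigma\bar K^{1/2}-I}_F\le C,\qquad\max_j\bar V_{jj}\le1+o(1).
\end{equation}
The first two hold for $K_*$, by Lemma~\ref{lem:kkt}(b) and the definition of $\mathcal E$. They pass to $\bar K$ because $\norm{\E Y-I}_F\le C$. For the third, choose a point of $\mathcal E$ at which $\norm D=o(1)$. There, $\bar V\preceq(1+\norm D)V$ and $V_{jj}=A_{jj}+\lambda\le1+o(1)$.

\emph{Step 2: the design.} Using $\bar V$ itself as the design would lose a constant when many of its entries are large, so we damp its leading eigenvalues. Fix $\kappa\in(0,1)$. Let $\Pi$ be the spectral projection of $\bar V$ onto the eigenvalues above $\sqrt d$; its rank is at most $2\sqrt d$. Put
\[
\Gamma=I-(1-\sqrt\kappa)\Pi,\qquad Q=\Gamma\bar V\Gamma,\qquad L(M)=Q^{1/2}MQ^{1/2}\quad(M\in\Sd).
\]
Then $Q^{1/2}=\Gamma\bar V^{1/2}$ and $\kappa\bar V\preceq Q\preceq\bar V$. By \eqref{eq:center},
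\begin{equation}\label{eq:Q}
\max_jQ_{jj}\le1+o(1),\qquad\norm Q_F^2\le\sqrt d\,\tr\bar V+\kappa^2(\tr\bar V)^2\le(\kappa^2+o(1))d^2 .
\end{equation}
For $y\in\Sd$, let $M(y)$ minimize $\frac12\norm{y-L(M)}_F^2+\lambda\norm M_1$ over $\Sd$. Denote the fit, the residual and the penalty of this lasso by
\[
\mu(y)=L(M(y)),\qquad r(y)=y-\mu(y),\qquad w(y)=\lambda\norm{M(y)}_1 .
\]
The map $r$ is the projection onto a convex set that contains $0$, so $r$ and $\mu$ are $1$-Lipschitz and vanish at $0$. The optimal value $w+\frac12\norm r_F^2$ has gradient $r$, so $\norm{\nabla w}_F\le2\norm r_F$ almost everywhere. Finally, $\lambda\tr M(y)=\lambda\ip{Q^{-1}}{\mu(y)}$ is $C$-Lipschitz by \eqref{eq:center}.

\emph{Step 3: the response.} The matrix $V-A$ is a subgradient of $\lambda\norm\cdot_1$ at $K$. Therefore $K=M(y')$ exactly, where
\[
y'=L(K)+L^{-1}(V-A).
\]
On $\mathcal E$ we have $Q^{-1}\preceq CK$, so Lemma~\ref{lem:kkt}(b) gives $\norm{r(y')}_F=\norm{L^{-1}(V-A)}_F\le C$. Let $P=L^{-1}(\Sigma)$ and $\theta=\Gamma^2+\Gamma^{-2}-P$, both deterministic. On $\mathcal E$ we have $L(K)=\Gamma(I+D)\Gamma$ and $L^{-1}(V)=\Gamma^{-1}(I+D)^{-1}\Gamma^{-1}$. Hence
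\begin{equation}\label{eq:yprime}
y'=\theta+\big(\Gamma D\Gamma-\Gamma^{-1}D\Gamma^{-1}\big)+\Gamma^{-1}D^2(I+D)^{-1}\Gamma^{-1}-L^{-1}(N).
\end{equation}
The second term has Frobenius norm at most $C\norm{\Pi D}_F$. By the Poincar\'e inequality, $\E\norm{\Pi D}_F^2\le C\operatorname{rank}(\Pi)\,d/n\to0$. The third term has Frobenius norm at most $C\norm D\norm D_F=o_P(1)$.

For the last term, polar decomposition gives $L^{-1}(N)=P^{1/2}\tilde HP^{1/2}$, where $\tilde H$ is a deterministic orthogonal conjugate of $H$. By \eqref{eq:center} and the bound on the rank of $\Pi$, we have $\norm P\le C$ and $\norm{P^{1/2}-I}_F^2\le\norm{P-I}_F^2\le C\sqrt d$. So \ref{F:wishart} gives
\[
\E\norm{L^{-1}(N)-\tilde H}_F^2\le C\,\E\norm{(P^{1/2}-I)\tilde H}_F^2\le Cd^{3/2}/n\to0 .
\]

Let $\Xi$ be $\sigma$ times a standard Gaussian vector of the Euclidean space $\Sd$, where $\sigma^2=2/n$. The spectral distributions of $\sqrt{n/d}\,\Xi$ and $-\sqrt{n/d}\,\tilde H$ both converge to the semicircle law, by Wigner's theorem and \ref{F:semi}. Their second moments also converge to one in probability, so their quadratic Wasserstein distance is $o_P(1)$. Both matrices are orthogonally invariant. We may thus couple them to have the same eigenvectors, with eigenvalues in the same order. Under this coupling, $\norm{\Xi+\tilde H}_F^2=(d^2/n)\,o_P(1)=o_P(1)$. With $y=\theta+\Xi$, equation \eqref{eq:yprime} now gives
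\begin{equation}\label{eq:close}
\norm{\Xi+L^{-1}(N)}_F=o_P(1),\qquad\norm{y-y'}_F=o_P(1)\quad\text{on }\mathcal E.
\end{equation}

\emph{Step 4: transferring $T$.} Define
\[
\Psi=\ip{\mu(y)}\Xi-w(y)+\lambda\tr M(y),
\]
and compare it with the identity
\[
T(\lambda)+\lambda\tr K=\ip{\mu(y')}{-L^{-1}(N)}-w(y')+\lambda\tr M(y').
\]
On $\mathcal E$, the second terms differ by $o_P(1)$, and so do the third terms, by \eqref{eq:close}, Step 2 and $\norm{r(y')}_F\le C$. For the first terms, note that $\norm{\mu(y')-\Gamma^2}_F\le C$ and $\norm\Xi_F=O_P(1)$. The variables $\ip{\Gamma^2}\Xi$ and $\ip{\Gamma^2}{L^{-1}(N)}=\ip{\bar K}N$ are centered with variance $O(d/n)$. So the first terms also differ by $o_P(1)$, by \eqref{eq:close}.

As a function of $\Xi$, the variable $\Psi$ has gradient of norm at most
\[
\norm{\mu(y)}_F+\norm\Xi_F+2\norm{r(y)}_F+C\le C(\sqrt d+\norm\Xi_F).
\]
The Poincar\'e inequality gives $\Var\Psi\le Cd/n\to0$. Moreover, $\lambda\tr K\ge\lambda d^2/\tr V\ge t\tau-o(1)$ on $\mathcal H$. Hence
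\begin{equation}\label{eq:TPsi}
T(\lambda)\le\E\Psi-t\tau+o_P(1)\quad\text{on }\mathcal E.
\end{equation}

\emph{Step 5: the mean.} Apply Lemma~\ref{lem:lasso} with the vectors $x_{jj}=L(e_je_j^\top)$ and $x_{jk}=\frac12L(e_je_k^\top+e_ke_j^\top)$ for $j<k$. Their coefficients are $M_{jj}$ and $2M_{jk}$, whose absolute values sum to $\norm M_1$. For $j<k$ we have $\sigma^2\norm{x_{jk}}_F^2=(Q_{jj}Q_{kk}+Q_{jk}^2)/n$. We use the first bound of the lemma off the diagonal. On the diagonal we use the second bound and $M_{jj}\le|M_{jj}|$. This gives
\[
\E\Psi\le\frac2n\sum_{j<k}m\Bigg(\frac\tau{\sqrt{Q_{jj}Q_{kk}+Q_{jk}^2}}\Bigg)+\frac{2d}n .
\]
The function $x\mapsto m(\tau/\sqrt x)$ is increasing, and it is Lipschitz on $[1,3]$ with a constant $C_\tau$ that depends only on $\tau$. By \eqref{eq:Q},
\[
\E\Psi\le t^2m(\tau)+C_\tau t^2\kappa^2+o(1).
\]
Choose $\kappa$ with $C_\tau t^2\kappa^2<\eta/2$. The lemma then follows from \eqref{eq:TPsi}.
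\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

It suffices to treat an arbitrary sequence $\Sigma\in\Cd$. By passing to subsequences, we may assume that $d/\sqrt n\to t\in[0,\infty]$, and that $d$ is bounded or tends to infinity.

\emph{Case 1: $t=0$.} The matrix $B$ of Proposition~\ref{prop:pivot} has the same eigenvalues as $(I+H)^{-1}$. By \ref{F:wishart}, $\norm{B-I}_F=o_P(1)$ and
\[
\tr B-d=-\tr H+(1+o_P(1))\,d^2/n+O_P(d/n).
\]
We have $d^2/n=d^2m(\tau_n)/n+o(d\ls)$. Indeed, $m(\tau_n)\to1$ if $d\to\infty$, and $d^2/n=o(d\ls)$ if $d$ is bounded. By \eqref{eq:units},
\[
\frac{\tr B-d}{\sqrt{2d/n}}=-\zeta_n+a_n-z+o_P(a_n).
\]
Also, $\tr(A)/d\le1+\norm H=1+o_P(1)$ and $\ls\to0$. The bound in Proposition~\ref{prop:pivot} decreases in $\lambda$, so with probability tending to one,
\[
\sup_{\lambda\ge(1+\varepsilon)\ls}\frac{T(\lambda)}{\sqrt{2d/n}}\le-\zeta_n-z-\frac{\varepsilon a_n}2 .
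\]
The claim follows from the asymptotic normality of $\zeta_n$.

\emph{Case 2: $t=\infty$.} Here $\tau_n\to\infty$. Let $u=(1+\varepsilon/3)\tau_n$. By \ref{F:tail} and \eqref{eq:tau}, $d\,p(u)=o(d\,m(\tau_n))=o(u\sqrt n)$, and $\log d=o(\sqrt n)$ by \eqref{eq:growth}. Apply Proposition~\ref{prop:large} with $\varepsilon/3$ in place of $\varepsilon$. Since $(1+\varepsilon/3)^2\le1+\varepsilon$, we obtain $\PP(\Lambda_n>(1+\varepsilon)\ls)\to0$.

\emph{Case 3: $0<t<\infty$.} Here $\tau_n\to\tau(t)$. Put $\tau_-=(1+\varepsilon/2)\tau(t)$ and $\eta=\varepsilon t\,\tau(t)/4$. Since $m$ is decreasing and $t\,m(\tau(t))=\tau(t)$,
\begin{equation}\label{eq:margin}
t^2m(\tau)-t\tau\le-2\eta\quad\text{for all }\tau\ge\tau_- .
\end{equation}
Fix $\gamma>0$. Proposition~\ref{prop:large}, applied with a large constant $u$, gives $\tau_+>\tau_-$ such that $\PP(\Lambda_n>\tau_+/\sqrt n)\le\gamma+o(1)$. Lemma~\ref{lem:apriori} gives $\bar b$ such that, with probability at least $1-\gamma-o(1)$, every unsafe $\lambda\in[\tau_-/\sqrt n,\tau_+/\sqrt n]$ has $b(\lambda)\le\bar b$.

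Suppose that $\mathcal H$ holds and that there is an unsafe $\lambda$ in this range with $b(\lambda)\le\bar b$. For a fixed $\delta\in(0,1)$, let $\lambda'\in[\lambda,(1+\delta)\lambda]$ be a point of the grid $\{(1+\delta)^i\tau_-/\sqrt n:i\ge0\}$. Lemma~\ref{lem:kkt}(c), with $S=S'=A$, gives $\norm{K_{\lambda'}}_1\le\norm{K_\lambda}_1$ and $J(K_\lambda,K_{\lambda'})\le\delta\bar b$. Thus $b(\lambda')\le(1+\delta)b(\lambda)\le2\bar b$. By \eqref{eq:T2} and \eqref{eq:star},
\[
T(\lambda')\ge T(\lambda)-C\sqrt\delta-\delta\bar b>-\eta,
\]
provided that $\delta$ is small enough. The number of possible grid points $\lambda'$ does not grow with $n$. By Lemma~\ref{lem:linear} and \eqref{eq:margin}, the probability that one of them has $b(\lambda')\le2\bar b$ and $T(\lambda')>-\eta$ tends to zero.

Since $(1+\varepsilon)\ls\ge\tau_-/\sqrt n$ for large $n$, we conclude that $\limsup\PP(\Lambda_n>(1+\varepsilon)\ls)\le2\gamma$. Letting $\gamma\to0$ completes the proof.\qed

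\end{document}
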